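\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A Short Proof of the Mean-Field Error Bounds]{A Short Proof of the Mean-Field Error Bounds for a Model of Network Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mele and Zhu used nonlinear large deviations to show that the mean-field approximation of the scaled log-normalizing constant of an exponential random graph model with covariates has error $O((\log n/n)^{1/5})$. We prove their theorem from first principles in less than a page, with explicit constants and the better rate $n^{-1/4}$. The proof combines the chain rule for entropy with one fourth moment computation, and needs no covering argument or concentration inequality. A second elementary argument improves the rate to $(\log n)/n$, which is optimal among bounds that are uniform in the covariate effects.

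\textit{Keywords: Networks, Exponential Random Graphs, Variational Inference, Mean-Field Approximations, Entropy}
\end{abstract}
\maketitle

\section{Introduction}

This paper revisits the accuracy of the mean-field approximation for exponential random graph models (ERGMs). The likelihood of an ERGM contains a normalizing constant that sums over all networks on $n$ nodes. The mean-field method replaces this sum with a maximization over matrices of link probabilities \citep{WJ}. For models without covariates, \citet{CDi} identified the limit of the scaled log-constant, and \citet{CDe} bounded the error at finite $n$. The main theorem of \citet{MZ} covers a model with nodal covariates, two-stars and triangles, and bounds the error by a multiple of $(\log n/n)^{1/5}$. Their proof applies the general nonlinear large deviations theorem of Chatterjee and Dembo. It also needs a net for the gradients of the potential and estimates of its first and second derivatives.

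Later work offers shorter routes, most of which still measure the size of the set of gradients. \citet{El} uses a diffusion and the Gaussian width of this set, while \citet{Aus} uses information inequalities and its covering numbers. \citet{Au1} gives a brief argument based on the minimax theorem, Legendre duality and a union bound over a net. The net must then be constructed, or bounded through Sudakov's inequality and a width estimate. \citet{Au2} replaces the net with a transportation inequality; together with Eldan's width estimate for subgraph counts, her theorem gives the rate $n^{-1/2}$. \citet{CoD} cover the adjacency matrices themselves with convex sets. The correlation rounding method of \citet{JKR} needs no covering, but their bound is not informative for the triangle term.\footnote{For cubic interactions it requires the sum of the squared coefficients to be $o(1)$. In the present model that sum has order $\gamma^2 n$.}

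Our main contribution is a direct proof of the theorem of Mele and Zhu. We reveal the links of a random network $X$ one at a time, and record in a matrix $P$ the probability of each link given the earlier ones. By the chain rule, the entropy of $X$ equals the expected mean-field entropy of $P$, so it remains only to compare the potential at $X$ and at $P$. The difference is controlled by $\tr (X-P)^4$, which is a sum over closed walks of length four. Every walk through four distinct nodes has mean zero, because the link that is revealed last is conditionally centered. At most $2n^3$ walks are left, and the theorem follows.

The closest earlier work is \citet[Section 5]{DM}, and our first step is theirs. They use the matrix $P$ and the chain rule to prove a large deviation principle for $W$-random graphs. To compare $X$ with $P$, they prove a Bernstein inequality for martingales and take a union bound over exponentially many test vectors, which controls the cut norm of $X-P$. Their theorem is asymptotic, although these estimates and the counting lemma for the cut norm could also be used at finite $n$. Our simplification is that the exact cancellation described above makes the exponential inequality, the union bound and the cut norm unnecessary. The use of four-cycles to control eigenvalues is classical \citep{CGW}.

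The chain rule also leads to the optimal rate. By revealing the nodes in random order, we show that the error is $O((\log n)/n)$ uniformly in the covariate effects, and we give an example with two types of nodes that attains this order. We are not aware of an earlier bound of this order that holds for all parameter values. This refinement is not used in the proof of the main theorem.

Section 2 defines the model and its approximation, Section 3 states the results, and Section 4 lists open questions. Appendix A contains the whole proof of the main theorem. Appendix B treats the optimal rate.

\section{Network formation model and variational methods}

\subsection{Exponential random graph models}
Fix $n\geq 2$. Let $\mathcal{M}_n$ be the set of symmetric $n\times n$ matrices with entries in $[0,1]$ and zero diagonal. The binary matrices in $\mathcal{M}_n$ form the set $\mathcal{G}_n$ of networks. We call any pair $e=\{i,j\}$ of distinct nodes a \emph{link}, and write $x_e=x_{ij}$.

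The parameters are a real symmetric matrix $\alpha$, which carries the effects of the covariates, and two real numbers $\beta$ and $\gamma$. The \emph{potential} of $x\in\mathcal{M}_n$ is
\begin{equation}\label{eq:Q}
Q(x)=\sum_{i,j}\alpha_{ij}x_{ij}+\frac{\beta}{2n}\sum_{i,j,k}x_{ij}x_{jk}+\frac{2\gamma}{3n}\sum_{i,j,k}x_{ij}x_{jk}x_{ki},
\end{equation}
where all indices run from $1$ to $n$. The likelihood of $g\in\mathcal{G}_n$ and the scaled log-normalizing constant are
\begin{equation}\label{eq:pi}
\pi_n(g)=\exp\left[Q(g)-n^2\psi_n\right],\qquad \psi_n=\frac{1}{n^2}\log\sum_{g\in\mathcal{G}_n}e^{Q(g)}.
\end{equation}

\subsection{Variational approximations}
Let $h(p)=-p\log p-(1-p)\log(1-p)$, with $h(0)=h(1)=0$. A network whose links are independent with probabilities $\mu\in\mathcal{M}_n$ has entropy $\HH(\mu)=\sum_e h(\mu_e)$. The \emph{mean-field approximation} of $\psi_n$ is\footnote{This is the quantity $L_n$ that Mele and Zhu identify with $\psi_n^{MF}$ in their proof. The display in their Section 2 does not mention the zero diagonal. A free diagonal can only increase the maximum, so all our upper bounds hold under that reading too. The lower bound, theirs as well as ours, needs the zero diagonal already when $\beta=\gamma=0$.}
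\begin{equation}\label{eq:MF}
\psi_n^{MF}=\frac{1}{n^2}\max_{\mu\in\mathcal{M}_n}\left\{Q(\mu)+\HH(\mu)\right\}.
\end{equation}

\section{Theoretical results}

\subsection{Convergence of the mean-field approximation}
Our main result holds for every network size and every value of the parameters.

\begin{theorem}\label{thm:main}
For all $n\geq 2$ and all $\alpha,\beta,\gamma$,
\begin{equation*}
-\frac{|\beta|}{8n}\leq\psi_n-\psi_n^{MF}\leq\frac{|\beta|+2|\gamma|}{n^{1/4}}.
\end{equation*}
\end{theorem}

This contains Theorem 3.1 of \citet{MZ}, including its dependence on the parameters.

\begin{corollary}[Mele and Zhu]\label{cor:MZ}
For all $n\geq 2$ and all $\alpha,\beta,\gamma$,
\begin{equation*}
-\frac{C_3}{n}\leq\psi_n-\psi_n^{MF}\leq C_1\left(\frac{\log n}{n}\right)^{1/5}+\frac{C_2}{n^{1/2}},
\end{equation*}
where
\begin{align*}
C_1&=c_1\Big(\max_{i,j}|\alpha_{ij}|+|\beta|^4+|\gamma|^4+1\Big),\\
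C_2&=c_2\Big(\max_{i,j}|\alpha_{ij}|+|\beta|+|\gamma|+1\Big)^{1/2}\left(1+|\beta|^2+|\gamma|^2\right)^{1/2},\\
C_3&=|\beta|+4|\gamma|.
\end{align*}
One can take $c_1=4$ and any $c_2>0$.
\end{corollary}

\begin{remark}
The arXiv version of \citet{MZ} displays the lower bound as $+C_3/n$. This is a misprint for $-C_3/n$, which is the bound that their proof establishes. No positive lower bound independent of $\alpha$ can hold: the choice $\mu=0$ shows that $\psi_n^{MF}\geq0$, whereas $\psi_n\to0$ when all $\alpha_{ij}\to-\infty$ with $n,\beta,\gamma$ fixed.
\end{remark}

The scaled log-likelihood $n^{-2}Q(g)-\psi_n$ and its mean-field version $n^{-2}Q(g)-\psi_n^{MF}$ differ by exactly the quantity in Theorem \ref{thm:main}. Their distance therefore vanishes, uniformly in $g$ and $\alpha$, whenever $|\beta|+|\gamma|=o(n^{1/4})$.

\subsection{The optimal rate}
Theorem \ref{thm:main} uses nothing about the form of the conditional link probabilities. Using their logistic form gives a faster rate.

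\begin{theorem}\label{thm:sharp}
Let $K=|\beta|+4|\gamma|$. For all $n\geq2$ and all $\alpha,\beta,\gamma$,
\begin{equation*}
\psi_n-\psi_n^{MF}\leq\frac{|\beta|+K^2(\log n+2)}{8n}.
\end{equation*}
\end{theorem}

Thus the approximation remains valid as long as $|\beta|+|\gamma|=o(\sqrt{n/\log n})$. The next proposition shows that the logarithm cannot be removed from a bound that is uniform in $\alpha$.

\begin{proposition}\label{prop:example}
Let $\beta=0$ and $\gamma=2$. For every even $n$,
\begin{equation*}
\sup_{\alpha}\left(\psi_n-\psi_n^{MF}\right)\geq\frac{\log n-2}{8n}.
\end{equation*}
\end{proposition}

\section{Conclusions and future work}
The error bounds of Mele and Zhu follow from the chain rule and a count of closed walks of length four, and a random ordering of the nodes gives the optimal uniform rate. We leave two questions open. First, the example behind Proposition \ref{prop:example} uses unbounded covariate effects, and we have not determined whether the logarithm is needed when $\alpha$ stays bounded. Second, our results concern the global maximum in \eqref{eq:MF}. They do not say when an iterative algorithm finds it.

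\appendix

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{thm:main}}
Let $X$ have law $\pi_n$, and fix any order on the links. Define random symmetric matrices $P$ and $W$, with zero diagonal, by
\begin{equation*}
P_e=\E\left[X_e\mid X_f,\ f<e\right],\qquad W=X-P.
\end{equation*}
Then $P\in\mathcal{M}_n$. Each $W_e$ is determined by the links up to and including $e$, and has mean zero given the links before $e$.

\medskip
\emph{Step 1: the entropy.}
Successive conditioning gives $\pi_n(X)=\prod_e P_e^{X_e}(1-P_e)^{1-X_e}$. Taking logarithms and expectations, we get the chain rule $-\E\log\pi_n(X)=\E\HH(P)$. By \eqref{eq:pi} and \eqref{eq:MF},
\begin{equation}\label{eq:chain}
n^2\psi_n=\E\left[Q(X)+\HH(P)\right]\leq n^2\psi_n^{MF}+\E\left[Q(X)-Q(P)\right].
\end{equation}

\emph{Step 2: the potential.}
Let $J$ be the matrix of ones. The two triple sums in \eqref{eq:Q} are $\tr(Jx^2)$ and $\tr(x^3)$, so telescoping gives
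\begin{equation*}
Q(X)-Q(P)=\sum_{i,j}\alpha_{ij}W_{ij}+\frac{\beta}{2n}\tr(JWX+PWJ)+\frac{2\gamma}{3n}\tr(XWX+PWX+PWP).
\end{equation*}
The first sum has mean zero. Let $\|W\|$ be the spectral norm. If $A$ and $B$ have entries in $[0,1]$, then their rows and columns have length at most $\sqrt n$, so each diagonal entry of $AWB$ is at most $n\|W\|$ in absolute value. Hence $|\tr(AWB)|\leq n^2\|W\|$, and
\begin{equation}\label{eq:potential}
\E\left[Q(X)-Q(P)\right]\leq\left(|\beta|+2|\gamma|\right)n\,\E\|W\|.
\end{equation}

\emph{Step 3: the fourth moment.}
Since $W$ is symmetric,
\begin{equation*}
\|W\|^4\leq\tr W^4=\sum_{i,j,k,l}W_{ij}W_{jk}W_{kl}W_{li}.
\end{equation*}
If $i,j,k,l$ are distinct, the term involves four distinct links. Call the last of them $e$. Given the links before $e$, three factors are known and $W_e$ has mean zero, so the term has mean zero. Every other nonzero term has $i=k$ or $j=l$. There are at most $2n^3$ such terms, and each has the form $W_e^2W_f^2$, with mean at most $\E W_e^2=\E[P_e(1-P_e)]\leq 1/4$. Therefore $(\E\|W\|)^4\leq\E\|W\|^4\leq n^3$. Substituting $\E\|W\|\leq n^{3/4}$ in \eqref{eq:potential} and \eqref{eq:chain} proves the upper bound.

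\medskip
\emph{The lower bound.}
This is the usual variational argument. Let $\mu$ attain the maximum in \eqref{eq:MF}, and let $G$ be a network whose links are independent with probabilities $\mu$. Write $q$ for its law. By Jensen's inequality,
\begin{equation*}
n^2\psi_n\geq\log\E\, e^{Q(G)-\log q(G)}\geq\E Q(G)+\HH(\mu).
\end{equation*}
The only monomials in \eqref{eq:Q} that repeat a link are the two-star terms with $k=i$. Thus
\begin{equation*}
\E Q(G)=Q(\mu)+\frac{\beta}{2n}\sum_{i,j}\mu_{ij}(1-\mu_{ij})\geq Q(\mu)-\frac{|\beta|n}{8},
\end{equation*}
and so $n^2\psi_n\geq n^2\psi_n^{MF}-|\beta|n/8$. \qed

\subsection{Proof of Corollary \ref{cor:MZ}}
We have $|\beta|/8\leq C_3$ and $|\beta|+2|\gamma|\leq3(1+|\beta|^4+|\gamma|^4)$. For $n\geq 2$ we also have $3n^{-1/4}\leq4(\log n/n)^{1/5}$, because $(\log 2)^{1/5}>3/4$. Now apply Theorem \ref{thm:main}. \qed

\section{The optimal rate}

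Here we evaluate the mean-field objective at the matrix $Y$ of the probabilities of each link given \emph{all} the others. This choice, and the device of switching one link at a time, come from \citet{CDe}. The entropy gap in Step 1 below is the dual total correlation, whose role in mean-field approximation was shown by \citet{Aus}. We bound it by applying the chain rule in a random order, as in \citet{Ra}, and by treating the nodes already seen as a random sample, as \citet{MS} do for dense cut problems.

\subsection{Proof of Theorem \ref{thm:sharp}}
Let $X$ have law $\pi_n$, and define $Y\in\mathcal{M}_n$ by $Y_e=\E[X_e\mid X_f,\ f\neq e]$. Put $\Lambda(t)=\log(1+e^t)$, so that $0<\Lambda''\leq1/4$. Then $Y_e=\Lambda'(\theta_e)$, where $\theta_e$ is the change in $Q(X)$ when $X_e$ goes from $0$ to $1$. For $e=\{i,j\}$, formula \eqref{eq:Q} gives
\begin{equation}\label{eq:theta}
\theta_e=\kappa_e+\frac1n\sum_{k\notin e}\xi_{ek},\qquad \xi_{ek}=\beta(X_{ik}+X_{jk}-1)+4\gamma X_{ik}X_{jk},
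\end{equation}
where $\kappa_e=2\alpha_{ij}+\beta(n-1)/n$ is a constant. Note that $|\xi_{ek}|\leq K$.

\medskip
\emph{Step 1: the entropy.}
Fix an order on the nodes. List all links of the first node, then the remaining links of the second node, and so on. Define $P$ from this list as in Appendix A. Let $S_e$ be the set of nodes that precede both ends of $e$, and estimate $\theta_e$ by
\begin{equation*}
t_e=\kappa_e+\frac{n-2}{n}\cdot\frac{1}{|S_e|}\sum_{k\in S_e}\xi_{ek},
\end{equation*}
with $t_e=\kappa_e$ if $S_e$ is empty. Since $t_e$ depends only on links listed before $e$, we have $\E[t_eP_e]=\E[t_eX_e]=\E[t_eY_e]$. For $0<p<1$, the function $t\mapsto\Lambda(t)-tp$ has minimum $h(p)$, attained where $\Lambda'(t)=p$. Using this for $p=P_e$, and then Taylor's formula at $\theta_e$ for $p=Y_e$, we get
\begin{equation}\label{eq:taylor}
\E h(P_e)\leq\E\left[\Lambda(t_e)-t_eP_e\right]=\E\left[\Lambda(t_e)-t_eY_e\right]\leq\E h(Y_e)+\frac18\E(t_e-\theta_e)^2.
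\end{equation}

Now choose the order of the nodes uniformly at random, independently of $X$. Given $X$ and $|S_e|=s\geq1$, the set $S_e$ is a uniform sample of size $s$, without replacement, from the $n-2$ nodes outside $e$. The sample mean of the $\xi_{ek}$ is unbiased and has variance at most $K^2/s$. So the conditional mean of $(t_e-\theta_e)^2$ is at most $K^2/s$. For $s=0$ it is at most $K^2$. In every order, exactly $n-1-s$ links have $|S_e|=s$. Hence
\begin{equation*}
\sum_e\E(t_e-\theta_e)^2\leq K^2\left(n-1+\sum_{s=1}^{n-1}\frac{n-1-s}{s}\right)=K^2(n-1)\sum_{s=1}^{n-1}\frac1s\leq K^2n(1+\log n).
\end{equation*}
The equality in \eqref{eq:chain} holds for every order. We sum \eqref{eq:taylor} over $e$, average over the order, and apply \eqref{eq:MF} with $\mu=Y$, to obtain
\begin{equation}\label{eq:entropyY}
n^2\psi_n\leq n^2\psi_n^{MF}+\E\left[Q(X)-Q(Y)\right]+\frac{K^2n(1+\log n)}{8}.
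\end{equation}

\emph{Step 2: the potential.}
For a function $F$ of $X$, let $\Delta_eF$ be its change when $X_e$ goes from $0$ to $1$. Conditioning on the links other than $e$ gives
\begin{equation}\label{eq:switch}
\left|\E\left[(X_e-Y_e)F\right]\right|=\left|\E\left[Y_e(1-Y_e)\Delta_eF\right]\right|\leq\frac14\max|\Delta_eF|.
\end{equation}
A given link appears in at most one summand of \eqref{eq:theta}, and changes that summand by at most $K$. Thus $|\Delta_eY_f|\leq\delta:=K/(4n)$ for all $e,f$. For distinct links $a,b,c$, write
\begin{align*}
X_aX_b-Y_aY_b&=(X_a-Y_a)X_b+(X_b-Y_b)Y_a,\\
X_aX_bX_c-Y_aY_bY_c&=(X_a-Y_a)X_bX_c+(X_b-Y_b)Y_aX_c+(X_c-Y_c)Y_aY_b.
\end{align*}
By \eqref{eq:switch}, the means of these two expressions are at most $\delta/4$ and $3\delta/4$ in absolute value. Moreover $\E[X_a-Y_a]=0$ and $\E[X_a^2-Y_a^2]=\E[Y_a(1-Y_a)]\in[0,1/4]$. Summing over the monomials of \eqref{eq:Q},
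\begin{equation*}
\E\left[Q(X)-Q(Y)\right]\leq\frac{|\beta|}{2n}\left(\frac{n^2}{4}+\frac{n^3\delta}{4}\right)+\frac{2|\gamma|}{3n}\cdot\frac{3n^3\delta}{4}=\frac{|\beta|n}{8}+\frac{K^2n}{32}.
\end{equation*}
Inserting this in \eqref{eq:entropyY} and dividing by $n^2$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:example}}
We choose $\alpha$ so that the model reduces to $m=n/2$ independent critical Curie--Weiss models. Split the nodes into two sets $U$ and $V$ of size $m$. Let $\alpha_{ij}$ equal $R$ within $U$, $-R$ within $V$, and $-(m-1)/m$ between $U$ and $V$. Up to an additive constant, which does not affect $\psi_n-\psi_n^{MF}$, the part of $Q(x)$ that depends on $R$ is $-2R\,D(x)$, where
\begin{equation*}
D(x)=\sum_{e\subset U}(1-x_e)+\sum_{e\subset V}x_e\geq0.
\end{equation*}
Drop this constant and let $R\to\infty$. The finite sum in \eqref{eq:pi} converges to its restriction to $\{D=0\}$. By compactness and continuity, so does the maximum in \eqref{eq:MF}.

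On $\{D=0\}$ all links within $U$ are present and all links within $V$ are absent. Put $s^v=(2x_{vi}-1)_{i\in U}$ for $v\in V$. Each triangle has coefficient $4\gamma/n=4/m$, so on this set, up to additive constants,
\begin{equation*}
Q(x)=\sum_{v\in V}\Bigg[\frac4m\sum_{\{i,j\}\subset U}x_{vi}x_{vj}-\frac{2(m-1)}{m}\sum_{i\in U}x_{vi}\Bigg]=\sum_{v\in V}\Phi(s^v),
\end{equation*}
where $\Phi(s)=\big[(\sum_is_i)^2-\sum_is_i^2\big]/(2m)$. Both restricted problems split over $v\in V$. Therefore $n^2(\psi_n-\psi_n^{MF})\to m(\log z-L)$, where
\begin{equation*}
z=\sum_{s\in\{-1,1\}^m}e^{\Phi(s)},\qquad L=\max_{s\in[-1,1]^m}\left\{\Phi(s)+\sum_ih\left(\frac{1+s_i}{2}\right)\right\}.
\end{equation*}

The Cauchy--Schwarz inequality gives $\Phi(s)\leq\frac12\sum_is_i^2$, and $h''\leq-4$ gives $h((1+u)/2)\leq\log2-u^2/2$. Hence $L\leq m\log2$. Next, $(\log\cosh u)''=1-\tanh^2u\geq1-u^2$, so $\log\cosh u\geq u^2/2-u^4/12$. If $\zeta$ is a standard normal variable, the identity $e^{a^2/2}=\E e^{a\zeta}$ yields
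\begin{equation*}
2^{-m}e^{1/2}z=\E\cosh^m\left(\frac{\zeta}{\sqrt m}\right)\geq\frac{1}{\sqrt{2\pi}}\int_{-\infty}^{\infty}e^{-u^4/(12m)}\,du=\frac{2\,\Gamma(5/4)\,6^{1/4}}{\sqrt{2\pi}}\,n^{1/4}.
\end{equation*}
The last constant is $1.13\ldots>1$. It follows that $m(\log z-L)\geq m\left(\frac14\log n-\frac12\right)=n(\log n-2)/8$, as required. \qed

\end{document}
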